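\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\clD}{\overline{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title{Global optimality of filtered Wasserstein gradient flows in mass optimization for heat conduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the Wasserstein gradient flow of the thermal compliance, filtered by the Neumann heat semigroup, finds the optimal mass distribution. The body is convex, heated in its interior and cooled along its boundary. For a class of concave conductivity laws, we show that the filtered flows converge along subsequences to global weak solutions of the unfiltered flow. We then prove that they reach the global optimum for all data if and only if the law has infinite slope at zero density. For SIMP-type laws with exponent $p$, this gives an algebraic rate of convergence when $p<1$, whereas the flow can be trapped for every $p\geq1$. The main tool is a Poincar\'e inequality weighted by the squared temperature gradient, with a constant independent of the design.
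\end{abstract}

\begin{flushleft}
{\bf MSC2020 Subject Classifications: 35Q93, 49Q22, 35B40}
\end{flushleft}

\section{Introduction}
Density methods in structural optimization describe a design by a function $\rho$, convert it into a material coefficient $\kappa(\rho)$, and improve it by descent. The SIMP method uses a power-like law $\kappa$ \cite{BS99}, and the density is usually smoothed by a filter \cite{Bou01}. When only the total mass is prescribed, as in \cite{BB01}, the designs are probability measures, and it is natural to improve them by transporting mass.

Okazaki and Yamada \cite{OY24,OY26} developed this idea. In \cite{OY26}, they replace the compliance $J$ by $J_\delta(\mu)=J(p_\delta\mu)$, where $p_\delta$ is the Neumann heat semigroup, and derive the Wasserstein gradient flow $\mu^\delta_t$ of $J_\delta$. They show that $J_\delta$ has minimizers and that their values approximate $\inf J$. They also estimate the effect of a second filter on the flow, for fixed $\delta$ and bounded times. The computed designs are presented as candidates for the optimum. This leaves two questions: whether the flows have a limit as $\delta\to0$, and whether they actually solve the optimization problem.

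Convexity does not settle the second question. If $\kappa$ is concave, then $J$ is convex under linear interpolation of densities. However, a Wasserstein flow stops as soon as the sensitivity is constant on each piece of the material, while optimality requires a common constant and an inequality in the void. Moreover, the equation degenerates at the critical points of the temperature, which are always present, and mass could accumulate on small sets where it is useless.

In this article, we answer both questions for heat conduction in a smooth convex domain of dimension $d\geq2$, with a positive source and zero boundary temperature. We work with the concave laws described by condition (K1) in Section~\ref{sec:form}. In Theorem~\ref{thm:limit}, we remove the filter and obtain global weak solutions of the unfiltered flow. Our main result, Theorem~\ref{thm:main}, states that if $\kappa'(0+)=\infty$, then for every bounded initial density
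\[
p_\delta\mu^\delta_t\to\rho_*\quad\text{in }L^1\quad\text{as }(\delta,t)\to(0,\infty),
\]
where $\rho_*$ is the unique global minimizer. No relation between $\delta$ and $t$ is needed, and the initial design may have arbitrary holes. Theorem~\ref{thm:trap} shows that the condition $\kappa'(0+)=\infty$ is necessary, and Theorem~\ref{thm:nonconcave} shows that the conclusion fails for every non-concave law. In particular, for
\begin{equation}\label{simp}
\kappa(s)=\kappa_0+(1-e^{-as})^p,\qquad \kappa_0,a,p>0,
\end{equation}
\emph{the flow finds the global optimum for all data if and only if $p<1$}. In that case,
\[
\limsup_{\delta\to0}\,\sup_{t\geq T}J_\delta(\mu^\delta_t)\leq\min J+CT^{-\theta}\qquad\text{for some }\theta>0.
\]
The laws in \cite{OY26} have bounded derivatives, so global optimality requires a change of law. For concave laws, an arbitrarily small change suffices (Remark~\ref{rem:use}). We do not treat the mixed boundary conditions or the elastic problem of \cite{OY26}, and we do not prove uniqueness for the unfiltered flow.

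The key step is Theorem~\ref{thm:poincare}: the temperature $u$ satisfies
\[
\inf_{c\in\mathbb R}\int|\phi-c|^2\leq C\int|\nabla u|^2|\nabla\phi|^2,
\]
where $C$ depends on the conductivity only through its upper and lower bounds. Thus the state equation itself supplies the connectedness that transport needs. The closest result known to us is due to Damascelli and Sciunzi \cite{DS04}. For solutions of $m$-Laplace equations with a positive source, they prove inequalities with the weight $|\nabla u|^{m-2}$ and study whether the critical set disconnects the domain. Their arguments use the regularity of $u$ and Hopf's lemma, which are not available uniformly in the design.

Removing a mollifier from a Wasserstein flow is also the subject of the blob method for local diffusion equations \cite{LM01,CCP,CEW,CJT}. We borrow from that literature, and from \cite{MMS09}, the use of the entropy as an auxiliary functional. Here it yields a dynamic counterpart of the $H^2$ estimate for optimal two-phase designs in \cite{Cas15}. Global optimality of Wasserstein flows without displacement convexity has been studied for neural networks, conditionally on convergence \cite{CB18}, for interaction energies \cite{LR26}, and for weighted ultrafast diffusion \cite{IPS19}. The last equation resembles ours with the heat flux frozen. Gradient flows of conductivities in the $L^2$ metric, where linear convexity can be used directly, are studied in \cite{HMZ26}.

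The article is organized as follows. Section~\ref{sec:pre} collects analytic tools. In Section~\ref{sec:form}, we set up the problem and prove the Poincar\'e inequality. Section~\ref{sec:limit} treats the limit $\delta\to0$, and Section~\ref{sec:conv} the convergence to the optimum. Section~\ref{sec:ex} contains the counterexamples.

\section{Preliminary}\label{sec:pre}
Throughout, $d\geq2$ and $D\subset\mathbb R^d$ is a bounded convex domain with $C^\infty$ boundary. Integrals with no indicated domain are over $D$, and $\|\cdot\|_r$ is the norm of $L^r(D)$. A \emph{density} is a non-negative function with integral one. We write $\cW_2$ for the quadratic Wasserstein distance and refer to \cite{AGS} for its basic properties.

Let $p_t$ and $p^0_t$ be the semigroups generated by the Neumann and Dirichlet Laplacians. Since $D$ is convex,
\begin{equation}\label{heat}
|\nabla p_t\phi|\leq p_t|\nabla\phi|\quad(\phi\in C^1(\clD)),\qquad \int|x-y|^2p_t(x,y)\,dx\leq2dt.
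\end{equation}
For the first inequality, see \cite[Chapter 3]{Wang}. The second follows by differentiating in $t$ and integrating by parts.

We call $X\in H^1(D;\mathbb R^d)$ \emph{normal} if the tangential part of its trace vanishes. By convexity and \cite[Theorem 3.1.1.1]{Gri}, such fields satisfy
\begin{equation}\label{gaffney}
\int\sum_{i,j}\partial_iX_j\,\partial_jX_i\leq\int(\dv X)^2,\quad\text{that is,}\quad\|\nabla X\|_2^2\leq\|\dv X\|_2^2+\|\curl X\|_2^2,
\end{equation}
where $\curl X=(\partial_iX_j-\partial_jX_i)_{i<j}$. We also use the inequality of Boas and Straube \cite{BoS88}:
\begin{equation}\label{boas}
\inf_{c\in\mathbb R}\|w-c\|_2\leq C\|\dist(\cdot,\partial D)\nabla w\|_2,\qquad w\in L^2(D)\cap H^1_{\rm loc}(D).
\end{equation}

Our densities will be differentiable only after multiplication by a weight. For $q\in H^1(D)$ with $q>0$ a.e., we set
\[
\cX_q:=\{\phi\in L^\infty(D)\mid q\phi\in H^1(D)\},\qquad q\nabla\phi:=\nabla(q\phi)-\phi\nabla q.
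\]
Then $\nabla\phi$ is the approximate gradient of $\phi$. It therefore obeys the usual rules of calculus a.e.\ and vanishes a.e.\ on each level set. We use three properties of this class.
\begin{enumerate}
\item[(X1)] A Lipschitz function $F$ of finitely many elements of $\cX_q$ belongs to $\cX_q$, since $(y,q)\mapsto qF(y/q)$ is Lipschitz on each cone $\{|y|\leq Cq\}$. Similarly, $\phi\min(q,N)\in H^1$ for $\phi\in\cX_q$ and $N>0$.
\item[(X2)] If $q=|\nabla u|$ with $u\in H^2\cap H^1_0$, and $\phi\in\cX_q$, then $\phi\nabla u$ is a normal $H^1$ field. Indeed, $(y,b)\mapsto yb/|b|$ is Lipschitz on $\{|y|\leq C|b|\}$, and Lipschitz maps commute with traces.
\item[(X3)] Suppose that $q_n\to q$ in $L^2$ and weakly in $H^1$, that $\phi_n\in\cX_{q_n}$ converge boundedly in measure to $\phi$, and that $q_n\nabla\phi_n$ is bounded in $L^2$. Then $q_n\phi_n\rightharpoonup q\phi$ in $H^1$, so $\phi\in\cX_q$ and $q_n\nabla\phi_n\rightharpoonup q\nabla\phi$ in $L^2$. The same holds on $(0,T)\times D$ with spatial gradients.
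\end{enumerate}

We next prove a chain rule in the spirit of \cite{AL83}. The usual argument pairs the flux at one time with a test function at another, which is not possible when the weight depends on time. We avoid this by regularizing the dual variable.

\begin{lem}\label{lem:chain}
Let $\{\rho_t\}_{t\in[0,T]}$ be a curve of densities, continuous in the weak topology of $L^1$. Let $q\in L^2(0,T;H^1)$ be positive a.e., let $G\in L^2((0,T)\times D;\mathbb R^d)$, and assume that
\begin{equation}\label{conti}
\int\phi\,(\rho_{t_2}-\rho_{t_1})=\int_{t_1}^{t_2}\!\!\int qG\cdot\nabla\phi\qquad(\phi\in C^\infty(\clD),\ t_1<t_2).
\end{equation}
Let $\Psi\colon\clD\times[0,\infty)\to[0,1]$ be continuous, non-decreasing in $s$ and equal to $1$ for $s\geq M$, with $\Psi(\cdot,0)$ Lipschitz. Set $U(x,s)=\int_0^s\Psi(x,r)\,dr$ and $\psi_t=\Psi(\cdot,\rho_t)$. If $\psi_t\in\cX_{q_t}$ for a.e.\ $t$ and $q\nabla\psi\in L^2((0,T)\times D)$, then
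\[
\int U(x,\rho_T)-\int U(x,\rho_0)\leq\int_0^T\!\!\int G\cdot q\nabla\psi.
\]
\end{lem}
\begin{proof}
For $y\in I_x:=[\Psi(x,0),1]$, let $U^*(x,y)=\max_{0\leq s\leq M}(ys-U(x,s))$. This function is $M$-Lipschitz and strictly convex on $I_x$. For each $s\geq0$, the maximum of $ys-U^*(x,y)$ over $I_x$ equals $U(x,s)$ and is attained only at $y=\Psi(x,s)$. Define
\[
\cU_\ep(\rho):=\max\Big\{\int\Big(y\rho-U^*(x,y)-\frac\ep2|\nabla y|^2\Big)\ \Big|\ y\in H^1(D),\ y(x)\in I_x\text{ a.e.}\Big\},
\]
and let $y_t=y^\ep_t$ be the unique maximizer for $\rho_t$. By Rellich's theorem, the uniform integrability of $\{\rho_t\}$ and uniqueness, $t\mapsto y_t$ is continuous in $L^2$. Since $\psi_t$ is an a.e.\ limit of admissible functions, $\cU_\ep(\rho_t)\to\int U(x,\rho_t)$ as $\ep\to0$. Uniqueness of the pointwise maximizer then gives $y^\ep_t\to\psi_t$ in measure.

First we fix $\ep$. Comparing $y=y_t$ with $\min(y+\tau\eta,1)$ and letting $\tau\downarrow0$, we find
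\[
\ep\int\nabla y\cdot\nabla\eta\geq-M\int\eta\qquad(0\leq\eta\in H^1).
\]
By symmetry of the semigroup, $p_hy$ satisfies the same inequality. We take $\eta=\zeta^2(1-p_hy)$, first for bounded $\zeta$, and obtain
\begin{equation}\label{mult}
\|\zeta\nabla p_hy_t\|_2\leq C_\ep\|\zeta\|_{H^1}\qquad(\zeta\in H^1,\ h\geq0,\ t\in[0,T]).
\end{equation}
Consequently, for fixed $\zeta\in H^1$, the map $(h,t)\mapsto\zeta\nabla p_hy_t$ is weakly continuous into $L^2$. By dominated convergence, \eqref{conti} extends from $\phi=p_hy_t$ to $\phi=y_t$. Hence
\[
\cU_\ep(\rho_{t_2})-\cU_\ep(\rho_{t_1})\leq\int y_{t_2}(\rho_{t_2}-\rho_{t_1})=\int_{t_1}^{t_2}\!\!\int G_t\cdot q_t\nabla y_{t_2}\,dt.
\]
Summing over a partition and letting its mesh tend to zero, again by \eqref{mult}, we get
\begin{equation}\label{chainep}
\cU_\ep(\rho_T)-\cU_\ep(\rho_0)\leq\int_0^T\!\!\int G_t\cdot q_t\nabla y^\ep_t\,dt.
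\end{equation}

Next we derive a bound independent of $\ep$. Fix $t$ with $\psi_t\in\cX_{q_t}$, and let $\zeta=\min(q,N)$ and $\eta=\zeta^2(\psi-y)$. Then $\eta\in H^1$ by (X1). For small $\tau>0$, the function $y+\tau\eta$ lies between $y$ and $\psi$, so replacing $y$ by it does not decrease $y\rho-U^*(x,y)$. Maximality gives $\int\nabla y\cdot\nabla\eta\geq0$, that is,
\[
\int\zeta^2|\nabla y|^2\leq\int\zeta^2\nabla y\cdot\nabla\psi+2\int\zeta(\psi-y)\nabla\zeta\cdot\nabla y.
\]
Letting $N\to\infty$, we obtain $\|q\nabla y^\ep\|_2\leq\|q\nabla\psi\|_2+2\|\nabla q\|_2$. By (X3), $q\nabla y^\ep\rightharpoonup q\nabla\psi$ for a.e.\ $t$. Dominated convergence in \eqref{chainep} completes the proof.
\end{proof}

\section{Formulation of the problem}\label{sec:form}
Let $f\in C^\infty(\clD)$ with $\min f>0$. A \emph{law} is a bounded, continuous, non-decreasing function $\kappa$ on $[0,\infty)$ which is smooth on $(0,\infty)$ and satisfies $\kappa(0)>0$. For measurable $\rho\geq0$, let $u_\rho\in H^1_0(D)$ solve $-\dv(\kappa(\rho)\nabla u_\rho)=f$, and set
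\begin{equation}\label{defJ}
J(\rho):=\frac12\int fu_\rho=\max_{v\in H^1_0}\int\Big(fv-\frac12\kappa(\rho)|\nabla v|^2\Big).
\end{equation}
We denote the infimum of $J$ over all densities by $J_*$. Both $J(\rho)$ and $\|\nabla u_\rho\|_2$ are bounded uniformly in $\rho$. The estimate
\[
\kappa(0)\|\nabla(u_{\rho'}-u_\rho)\|_2\leq\|(\kappa(\rho')-\kappa(\rho))\nabla u_\rho\|_2
\]
shows that $u_\rho\in H^1_0$ and $J(\rho)$ are continuous with respect to convergence in measure. If $\kappa$ is concave, then $J$ is convex, and hence weakly lower semicontinuous on $L^1$.

\subsection{Filtered gradient flows and conductivity laws}
The sensitivity of $J$ is $-P[\rho]$, where
\[
P[\rho]:=\tfrac12\kappa'(\rho)|\nabla u_\rho|^2.
\]
As in \cite{OY26}, we let $J_\delta(\mu):=J(p_\delta\mu)$. Given a bounded density $\rho_0$, the \emph{filtered flow} is the solution of
\begin{equation}\label{flow}
\partial_t\mu^\delta_t+\dv(\mu^\delta_tv^\delta_t)=0,\qquad v^\delta_t=\nabla p_\delta P[p_\delta\mu^\delta_t],\qquad\mu^\delta_0=\rho_0.
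\end{equation}
For fixed $\delta$, all the functions $p_\delta\mu$ take values in one compact subset of $(0,\infty)$. Thus $\mu\mapsto P[p_\delta\mu]$ is bounded and Lipschitz from $\cW_2$ to $L^1$ (see the proof of \cite[Theorem 4.5]{OY26}). The velocity is therefore smooth on $\clD$, tangent to $\partial D$ and Lipschitz in $\mu$. Picard iteration on the characteristics gives a unique global solution, which is the image of $\rho_0$ under diffeomorphisms of $\clD$. We identify $\mu^\delta_t$ with its density. Differentiating $J_\delta$ along the flow yields
\begin{equation}\label{energy}
J_\delta(\mu^\delta_T)+\int_0^T\!\!\int\mu^\delta_t|v^\delta_t|^2=J_\delta(\rho_0).
\end{equation}

When $\kappa'>0$, we write $\ell:=-\log\kappa'$ and consider the following conditions.
\begin{enumerate}
\item[(K1)] $\kappa'>0$, and $a\leq\ell'(s)\leq A+\gamma/s$ on $(0,\infty)$ for some $a,A>0$ and $\gamma\in(0,1)$.
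\item[(K2)] $\ell'(s)\geq\gamma_0/s$ on $(0,\infty)$ for some $\gamma_0>0$.
\end{enumerate}
Condition (K1) implies strict concavity, and it allows $\kappa'(0+)$ to be finite or infinite. Condition (K2) implies $\kappa'(s)\geq\kappa'(1)s^{-\gamma_0}$ for $s\leq1$.

\begin{ex}
For the law \eqref{simp}, we have $\ell'(s)=a+(1-p)a/(e^{as}-1)$. It satisfies (K1) and (K2) if $p<1$. It satisfies (K1) with $\kappa'(0+)=a$ if $p=1$, and it is not concave if $p>1$.
\end{ex}

Under (K1), we have $\kappa'\leq Cs^{-\gamma}$ and $|\kappa''|\leq Cs^{-1-\gamma}$ for $s\leq1$, and both decay exponentially at infinity. Hence
\begin{equation}\label{Phi}
\Phi(s):=\int_0^s\sqrt{-\kappa''(r)}\,dr,\qquad\omega(s):=s\kappa'(s)+s\Phi'(s)
\end{equation}
extend to bounded continuous functions on $[0,\infty)$ vanishing at $0$, and $\Phi$ is strictly increasing. Unless stated otherwise, positive constants $c,C$ depend only on $D,f,\kappa$ and $\rho_0$.

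\begin{lem}\label{lem:min}
Under \textup{(K1)}, there is a unique density $\rho_*$ with $J(\rho_*)=J_*$, and every minimizing sequence of densities converges to $\rho_*$ in $L^1$.
\end{lem}
\begin{proof}
Suppose that $\rho_n\geq0$, $\int\rho_n\leq1$ and $\limsup J(\rho_n)\leq J_*$. Pass to a subsequence along which $\kappa(\rho_n)$ has a weak-$*$ limit $k$. The function $\kappa^{-1}$, extended by $+\infty$ at $\kappa(\infty)$, is convex and lower semicontinuous. Thus $\rho=\kappa^{-1}(k)$ satisfies $\int\rho\leq\liminf\int\rho_n$, and $J(\rho)\leq J_*$ by \eqref{defJ}. Adding a positive constant to $\rho$ strictly decreases $J$, so $\int\rho=1$. This shows that a minimizer $\rho_*$ exists, and that $\int\rho_n\to1$ for every such sequence.

Now let $\rho_n$ be minimizing, and apply the last assertion to
\[
\tilde\rho_n:=\kappa^{-1}\big(\tfrac12\kappa(\rho_n)+\tfrac12\kappa(\rho_*)\big)\leq\tfrac12(\rho_n+\rho_*).
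\]
The difference of the two sides tends to zero in $L^1$, and so a.e.\ along a subsequence. At a.e.\ point, $\tilde\rho_n$ is bounded, hence so is $\rho_n$, and strict concavity forces $\rho_n\to\rho_*$. Scheff\'e's lemma gives convergence in $L^1$. Uniqueness follows.
\end{proof}

\subsection{Poincar\'e inequality weighted by the temperature gradient}
\begin{thm}\label{thm:poincare}
Let $k$ be measurable with $0<k_0\leq k\leq k_1$, and let $u\in H^2\cap H^1_0(D)$ solve $-\dv(k\nabla u)=f$. Then $q:=|\nabla u|>0$ a.e., and
\begin{equation}\label{poincare}
\inf_{c\in\mathbb R}\|\phi-c\|_2\leq C\|q\nabla\phi\|_2\qquad\text{for all }\phi\in\cX_q,
\end{equation}
where $C$ depends only on $D,k_0,k_1$ and $\min f$.
\end{thm}
\begin{proof}
Let $0\leq\zeta\in C^\infty_c(D)$. Testing the equation with $\zeta(1-nq)_+$ gives
\[
\int_{\{q=0\}}f\zeta\leq C_\zeta\Big(\frac1n+\int_{\{0<q<1/n\}}|\nabla q|\Big)\to0,
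\]
so $q>0$ a.e. For $\phi\in\cX_q$, the functions $\phi_n=\phi\min(nq,1)\in H^1\cap\cX_q$ satisfy $\phi_n\to\phi$ and $q\nabla\phi_n\to q\nabla\phi$ in $L^2$. We may therefore assume $\phi\in H^1$. Put $B=\|q\nabla\phi\|_2$.

\emph{Step 1: lower bounds for $u$.} The function $u$ is bounded and non-negative. Testing with $\zeta^2/(u+\ep)$ and completing the square, we obtain by density and monotone convergence
\begin{equation}\label{hardy}
\int\frac{f\zeta^2}{u}\leq k_1\int|\nabla\zeta|^2\qquad(\zeta\in H^1_0).
\end{equation}
If $B_{4R}\subset D$ is a ball, then \eqref{hardy} bounds the mean of $1/u$ on $B_{2R}$ by $CR^{-2}$. Thus the mean of $u$ on $B_{2R}$ is at least $cR^2$. By the weak Harnack inequality \cite[Theorem 8.18]{GT}, this mean is at most $C\inf_{B_R}u$. Hence
\begin{equation}\label{dist}
u\geq c\,\dist(\cdot,\partial D)^2.
\end{equation}

\emph{Step 2: $\phi\nabla u$ is close to a gradient.} We claim that
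\begin{equation}\label{hodge}
\phi\nabla u=\nabla v+Y,\qquad v\in H^1_0,\quad Y\in H^1_0(D;\mathbb R^d),\quad\|\nabla Y\|_2\leq CB.
\end{equation}
Let $v_1\in H^2\cap H^1_0$ solve $\Delta v_1=\dv(\phi\nabla u)$. By (X2), the field $X=\phi\nabla u-\nabla v_1$ is normal. It is divergence free and $|\curl X|\leq q|\nabla\phi|$, so $\|\nabla X\|_2\leq B$ by \eqref{gaffney}. Since $d\geq2$, no non-zero constant field is normal. Rellich's theorem then gives $\|X\|_{H^1}\leq CB$. By the trace theorem, there is $v_2\in H^2\cap H^1_0$ whose normal derivative is the normal component of $X$, with $\|v_2\|_{H^2}\leq CB$. Then $v=v_1+v_2$ and $Y=X-\nabla v_2$ satisfy \eqref{hodge}. In particular, \eqref{hardy} gives
\begin{equation}\label{Y}
\int\frac{|Y|^2}u\leq CB^2.
\end{equation}

\emph{Step 3: $\phi$ is close to $v/u$.} Let $z_\ep=(u\phi-v)/(u+\ep)$. By \eqref{hodge},
\[
(u+\ep)\nabla z_\ep=u\nabla\phi+Y-z_\ep\nabla u.
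\]
We test the equation with $\min(z_\ep^2,N^2)\in H^1_0$ and get
\[
\int_{\{|z_\ep|<N\}}\Big(fz_\ep^2+2k\frac{z_\ep^2q^2}{u+\ep}\Big)\leq2\int_{\{|z_\ep|<N\}}k\Big(|z_\ep|\,q|\nabla\phi|+\frac{|z_\ep|\,q|Y|}{u+\ep}\Big).
\]
We apply Young's inequality and \eqref{Y}, and then let $N\to\infty$ and $\ep\to0$. With $w=v/u$ and $z=\phi-w$, Fatou's lemma gives
\[
\int z^2+\int\frac{z^2q^2}u\leq CB^2.
\]
Finally, $u\nabla w=z\nabla u-Y$, so $\int u|\nabla w|^2\leq CB^2$. By \eqref{dist} and \eqref{boas}, $\inf_c\|w-c\|_2\leq CB$. Since $\phi=w+z$, this proves \eqref{poincare}.
\end{proof}

We will often use the following consequence of \eqref{poincare}: if $|E|>0$, then
\begin{equation}\label{poincareE}
\|\phi\|_2\leq C|E|^{-1/2}\big(\|q\nabla\phi\|_2+\|\phi\|_{L^2(E)}\big).
\end{equation}
As a first application, note that $\|q\|_2\leq C$, while testing the equation with a fixed bump function gives $\|q\|_1\geq c$. So $|\{c\leq q\leq1/c\}|\geq c$ for a smaller $c$. Applying \eqref{poincareE} to the truncations of $\log q$, we obtain
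\begin{equation}\label{logq}
\|\log q\|_2\leq C(1+\|\nabla^2u\|_2).
\end{equation}

\begin{rem}
The theorem fails for $d=1$, as $\phi=\operatorname{sign}u'$ shows. The sign of the radial derivative gives a similar counterexample on an annulus.
\end{rem}

\section{Removal of the filter}\label{sec:limit}
We assume (K1) in this section. For a density $\rho$, we write $u=u_\rho$, $q=|\nabla u|$ and $P=P[\rho]$. We call $\rho$ \emph{regular} if $u\in H^2$ and $\Phi(\rho)\in\cX_q$. In that case, we set
\begin{gather*}
\cI(\rho):=\int\big(|\nabla^2u|^2+q^2|\nabla\Phi(\rho)|^2\big),\qquad\cD(\rho):=\int_{\{\rho>0\}}\rho|\nabla P|^2,\\
G[\rho]:=\rho\kappa'(\rho)\nabla q-\tfrac12\rho\Phi'(\rho)\,q\nabla\Phi(\rho).
\end{gather*}
Then $qG[\rho]=\rho\nabla P$ a.e.\ on $\{\rho>0\}$, where $\nabla P$ is the approximate gradient, and $G[\rho]=0$ on $\{\rho=0\}$. By \eqref{Phi}, $\|G[\rho]\|_2^2\leq C\cI(\rho)$.

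\begin{dfn}
A weak solution of the unfiltered flow $\partial_t\rho+\dv(\rho\nabla P[\rho])=0$ is a weakly $L^1$-continuous curve of densities $\{\rho_t\}_{t\geq0}$ such that $\rho_t$ is regular for a.e.\ $t$, $\int_0^T\cI(\rho_t)\,dt<\infty$ for all $T$, and \eqref{conti} holds with $G_t=G[\rho_t]$.
\end{dfn}

We put $\rho^\delta_t:=p_\delta\mu^\delta_t$, and mark the associated quantities with the superscript $\delta$.

\begin{lem}\label{lem:entropy}
For all $\delta,T>0$,
\[
\int\mu^\delta_T\log\mu^\delta_T+c\int_0^T\cI(\rho^\delta_t)\,dt\leq C(1+T).
\]
\end{lem}
\begin{proof}
We omit $\delta$ and $t$. The functions $\rho$, $u$ and $P$ are smooth on $\clD$. By Liouville's formula, the symmetry of $\Delta p_\delta$ and the Neumann condition for $\rho$,
\begin{align*}
\frac d{dt}\int\mu\log\mu&=-\int\mu\,\Delta p_\delta P=\int\nabla\rho\cdot\nabla P\\
&=-\frac12\int q^2|\nabla\Phi(\rho)|^2+\int\nabla k\cdot\nabla^2u\nabla u,
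\end{align*}
where $k=\kappa(\rho)$. Expanding \eqref{gaffney} for $X=\sqrt k\,\nabla u$ gives
\[
\int\nabla k\cdot\nabla^2u\nabla u\leq\int\big(k(\Delta u)^2+\Delta u\,\nabla k\cdot\nabla u-k|\nabla^2u|^2\big)=-\int f\Delta u-\int k|\nabla^2u|^2.
\]
The claim follows from Young's inequality and integration in time.
\end{proof}

\begin{thm}\label{thm:limit}
Assume \textup{(K1)} and let $\rho_0$ be a bounded density. For every sequence $\delta\to0$, there are a subsequence and a weak solution $\rho_t$ of the unfiltered flow starting from $\rho_0$ with the following properties.
\begin{enumerate}
\item $\mu^\delta_t\rightharpoonup\rho_t$ in $L^1$ for every $t$, and $\rho^\delta\to\rho$ in $L^1((0,T)\times D)$ for every $T$.
\item $J(\rho_t)\leq\liminf J_\delta(\mu^\delta_t)$ for every $t$, and $J_\delta(\mu^\delta_t)\to J(\rho_t)$ for a.e.\ $t$.
\item For every $T$,
\begin{equation}\label{apriori}
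J(\rho_T)+\int_0^T\cD(\rho_t)\,dt\leq J(\rho_0),\qquad\int_0^T\cI(\rho_t)\,dt\leq C(1+T).
\end{equation}
\end{enumerate}
\end{thm}
We call a solution obtained in this way a \emph{limit flow}.
\begin{proof}
By a diagonal argument, it suffices to work on $[0,T]$. We pass to subsequences without comment.

\emph{Step 1: weak convergence.} By \eqref{energy}, the curves $\mu^\delta_t$ are uniformly $\frac12$-H\"older in $\cW_2$. By Lemma~\ref{lem:entropy} and Jensen's inequality, $\mu^\delta_t$ and $\rho^\delta_t$ have bounded entropy, so they are uniformly integrable. Also $\cW_2(\mu^\delta_t,\rho^\delta_t)^2\leq2d\delta$ by \eqref{heat}. Hence both converge weakly in $L^1$, for every $t$, to a weakly continuous curve $\rho_t$. By \eqref{energy} and the Cauchy--Schwarz inequality, $m^\delta:=\mu^\delta v^\delta$ is uniformly integrable on $(0,T)\times D$. Let $m$ be its weak limit. Then \eqref{conti} holds with $m$ in place of $qG$. Since $J_\delta(\rho_0)\to J(\rho_0)$, lower semicontinuity gives the first part of (2) and
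\begin{equation}\label{energym}
J(\rho_T)+\int_0^T\!\!\int\frac{|m|^2}\rho\leq J(\rho_0).
\end{equation}

\emph{Step 2: strong convergence.} Let $\rho_n$ be any uniformly integrable sequence of regular densities with $\cI(\rho_n)\leq R$. Then $q_n$ and $q_n\Phi(\rho_n)$ are bounded in $H^1$, so they converge a.e.\ along a subsequence. The limit of $q_n$ is positive a.e.\ by \eqref{logq}. Thus $\Phi(\rho_n)$ converges a.e., and $\rho_n$ converges in $L^1$. It follows that, for each $t$ and $R$,
\[
\mathbf 1_{\{\cI(\rho^\delta_t)\leq R\}}\|\rho^\delta_t-\rho_t\|_1\to0.
\]
Since the entropy is bounded below, Lemma~\ref{lem:entropy} shows that the times with $\cI(\rho^\delta_t)>R$ have measure at most $C(1+T)/R$. This proves (1). We may assume that $\rho^\delta_t\to\rho_t$ in $L^1$ for a.e.\ $t$, which completes (2).

It also follows that $u^\delta\to u$ in $L^2(0,T;H^1)$ and weakly in $L^2(0,T;H^2)$. In particular, $q>0$ a.e.\ by Theorem~\ref{thm:poincare}. By (X3), $\rho_t$ is regular for a.e.\ $t$, and the second bound in \eqref{apriori} holds. The coefficients $s\kappa'(s)$ and $s\Phi'(s)$ are bounded and continuous, so $G[\rho^\delta]\rightharpoonup G[\rho]$ in $L^2$. Therefore
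\begin{equation}\label{fluxconv}
\rho^\delta\nabla P^\delta=q^\delta G[\rho^\delta]\rightharpoonup qG[\rho]\quad\text{in }L^1((0,T)\times D).
\end{equation}

\emph{Step 3: identification of $m$.} For $\phi\in C^\infty(\clD)$, we have
\begin{equation}\label{comm}
|\nabla p_s\phi-p_s\nabla\phi|\leq2(p_s-p^0_s)|\nabla\phi|,
\end{equation}
where $p_s$ acts on each component. Indeed, the vector field on the left and the function on the right are bounded solutions of the heat equation with zero initial data. The inequality holds on $\partial D$ by \eqref{heat}, so the maximum principle applies.

Let $\xi\in C^\infty_c((0,T)\times D;\mathbb R^d)$. By \eqref{comm} and the symmetry of the semigroups,
\[
\Big|\int_0^T\!\!\int\xi\cdot(m^\delta-\rho^\delta\nabla P^\delta)\Big|\leq\int_0^T\!\!\int e_\delta|\nabla P^\delta|,
\]
where
\[
e_\delta:=|p_\delta(\xi\mu^\delta)-\xi p_\delta\mu^\delta|+2(p_\delta-p^0_\delta)(|\xi|\mu^\delta)\leq4\|\xi\|_\infty\rho^\delta.
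\]
We have $e_\delta\to0$ in $L^1$, by the moment bound in \eqref{heat} and because $p^0_\delta1\to1$ locally uniformly in $D$. Since $\rho|\nabla P|\leq q\,\omega(\rho)(|\nabla q|+q|\nabla\Phi(\rho)|)$, Lemma~\ref{lem:entropy} gives
\[
\int_0^T\!\!\int e_\delta|\nabla P^\delta|\leq C_T\big\|q^\delta\,\omega(\rho^\delta)\,e_\delta/\rho^\delta\big\|_{L^2((0,T)\times D)}.
\]
The factor $\omega(\rho^\delta)e_\delta/\rho^\delta$ is uniformly bounded. For any $s>0$, it is at most $4\|\xi\|_\infty\sup_{[0,s]}\omega+Ce_\delta/s$, so it tends to zero in measure. As $q^\delta$ converges in $L^2$, the right-hand side tends to zero. By \eqref{fluxconv}, $m=qG[\rho]$ a.e. Thus $\rho$ is a weak solution, and \eqref{energym} is the first bound in \eqref{apriori}.
\end{proof}

\section{Convergence to the optimal mass distribution}\label{sec:conv}
We continue to assume (K1), and let $\rho_t$ be a limit flow. The constants below do not depend on its choice. First, there is $c_0>0$ such that
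\begin{equation}\label{spread}
|\{c_0\leq\rho_t\leq1/c_0\}|\geq c_0\qquad\text{for all }t.
\end{equation}
To see this, note that $J(\rho_0)<J(0)$. Indeed, by \eqref{defJ}, equality would force $u_{\rho_0}$ to be the state of the empty design and its gradient to vanish on $\{\rho_0>0\}$, contrary to Theorem~\ref{thm:poincare}. Since $J(\rho_t)\leq J(\rho_0)$, the densities $\rho_t$ stay away from $0$ in the topology of convergence in measure. Together with Markov's inequality, this gives \eqref{spread}.

The dissipation $\cD$ has the weight $\rho$, whereas \eqref{poincare} has the weight $q^2$. To compare them, we must control the regions of very low and very high density. We do so layer by layer.

\begin{lem}\label{lem:layer}
For $0<b<b'<\infty$, let $Q=\ell(\min(\max(\rho,b),b'))$. Then
\[
\int_0^T\!\!\int q^2|\nabla Q|^2\leq4\int_0^T\!\!\int_{\{b<\rho<b'\}}|\nabla^2u|^2+\frac{4|D|}{\kappa'(b')},
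\]
and the last term can be omitted if $b\geq\|\rho_0\|_\infty$. Moreover, $\int_0^T\|\rho_t\|_2^2\,dt\leq C(1+T)$.
\end{lem}
\begin{proof}
Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(s)=\mathbf 1_{(b,b')}(s)\,\ell'(s)/(s\kappa'(s))$, and let $U(s)=\int_0^s\Psi$. Both $Q$ and $\Psi(\rho)$ are Lipschitz functions of $\Phi(\rho)$, so Lemma~\ref{lem:chain} applies to $\Psi/\Psi(\infty)$. Since $\nabla P=\kappa'(\rho)(q\nabla q-\frac12q^2\nabla\ell(\rho))$, we have
\[
G[\rho]\cdot q\nabla\Psi(\rho)=q\nabla q\cdot\nabla Q-\frac12q^2|\nabla Q|^2\leq\mathbf 1_{\{b<\rho<b'\}}|\nabla^2u|^2-\frac14q^2|\nabla Q|^2.
\]
It remains to bound $\int U(\rho_0)-\int U(\rho_T)$. This is non-positive if $b\geq\|\rho_0\|_\infty$. In general it is at most $|D|/\kappa'(b')$, because mass is conserved and
\[
0\leq\Psi(\infty)s-U(s)\leq\int_b^{b'}r\Psi'(r)\,dr=\frac1{\kappa'(b')}-\frac1{\kappa'(b)}.
\]

For the last assertion, take $b=\max(\|\rho_0\|_\infty,1/c_0)$. Then $Q-\ell(b)$ vanishes on the set in \eqref{spread}, and it is at least $a(\min(\rho,b')-b)_+$. Apply \eqref{poincareE} and \eqref{apriori}, and let $b'\to\infty$.
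\end{proof}

For the rest of this section, we assume $\kappa'(0+)=\infty$, so that $\ell$ maps $(0,\infty)$ onto $\mathbb R$. On $\{\rho=0\}$, we put $\ell(\rho)=-\infty$ and $P=+\infty$. For $T\geq1$ and $j\in\mathbb N$, define
\begin{gather*}
\chi_j:=\min\big((|\ell(\rho)|-j)_+,1\big),\qquad\Lambda_j:=\max_{|\ell(s)|\leq j+1}\frac1{s\kappa'(s)},\\
\ep_j:=\frac1T\int_0^T\!\!\int q^2|\nabla\chi_j|^2,\qquad B_j:=\frac1T\int_0^T\!\!\int_{\{|\ell(\rho)|\geq j\}}|\nabla^2u|^2.
\end{gather*}
Fix an integer $j_0$ larger than $|\ell(c_0)|$, $|\ell(1/c_0)|$ and $\ell(\|\rho_0\|_\infty)$. For $j\geq j_0$, \eqref{spread} and \eqref{poincareE} give
\begin{equation}\label{chi}
\|\chi_j\|_2\leq C\|q\nabla\chi_j\|_2\qquad\text{for a.e. }t.
\end{equation}
Lemma~\ref{lem:layer}, applied to the two layers that form $\{j<|\ell(\rho)|<j+1\}$, and \eqref{apriori} give
\begin{equation}\label{epj}
\ep_j\leq4(B_j-B_{j+1})+Ce^{-j},\qquad B_j\leq C.
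\end{equation}
In particular, $\sum_{j\geq j_0}\ep_j\leq C$. Under (K2), Widman's hole-filling argument \cite{Wid71} improves this.

\begin{lem}\label{lem:hole}
If \textup{(K2)} also holds, then there is $\alpha>0$, independent of $T$, such that $\ep_j\leq Ce^{-\alpha j}$ and $\Lambda_j\leq Ce^{Cj}$ for $j\geq j_0$.
\end{lem}
\begin{proof}
The bound on $\Lambda_j$ follows from $s\geq c\,\kappa'(s)^{-1/\gamma_0}$ for $s\leq1$. Next, (K1) gives $s\leq C\kappa'(s)^{-1/\gamma}$ for $s\leq1$. Hence, for some $\beta\in(0,1]$,
\[
\Big(\frac{\kappa'}{\Phi'}\Big)^2=\frac{\kappa'}{\ell'}\leq\min\Big(\frac{\kappa'}a,\frac{s\kappa'}{\gamma_0}\Big)\leq Ce^{-\beta|\ell|}.
\]
So $\kappa(\rho)\in\cX_q$ by (X1), and $\kappa(\rho)\Delta u=-f-\nabla\kappa(\rho)\cdot\nabla u$ a.e.\ by (X2). It follows that
\[
\chi_j^2(\Delta u)^2\leq C\chi_j^2+Ce^{-\beta j}q^2|\nabla\Phi(\rho)|^2.
\]
We apply \eqref{gaffney} to $X=\chi_j\nabla u$ and use \eqref{chi}:
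\[
\int\chi_j^2|\nabla^2u|^2\leq C\int\big(\chi_j^2(\Delta u)^2+q^2|\nabla\chi_j|^2\big)\leq C\|q\nabla\chi_j\|_2^2+Ce^{-\beta j}\cI(\rho).
\]
Averaging in time and inserting \eqref{epj}, we obtain $B_{j+1}\leq C_1(B_j-B_{j+1})+Ce^{-\beta j}$. Thus
\[
B_{j+1}\leq\frac{C_1}{1+C_1}B_j+Ce^{-\beta j}.
\]
Therefore $B_j$ decays exponentially, and so does $\ep_j$ by \eqref{epj}.
\end{proof}

\begin{prop}\label{prop:gap}
For $T\geq1$ and $j\geq j_0$, there is a set of times $t\in(0,T)$ of positive measure at which
\[
J(\rho_t)-J_*\leq C\big(\ep_j+\Lambda_j/T\big)^{1/d}.
\]
\end{prop}
\begin{proof}
Put $\sigma=(\ep_j+\Lambda_j/T)^{1/2}$. Since $J$ is bounded, we may assume that $\sigma$ is small. By \eqref{apriori}, Lemma~\ref{lem:layer} and Chebyshev's inequality, there is a set of times of positive measure at which $\rho=\rho_t$ is regular and
\[
\cI(\rho)+\|\rho\|_2^2\leq C,\qquad\cD(\rho)\leq C/T,\qquad\|q\nabla\chi_j\|_2^2\leq C\ep_j.
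\]
Fix such a time. By \eqref{spread} and $\|q\|_2\leq C$, there is a constant $K$ with $|\{P\leq K/2\}|\geq c_0/2$.

We first show that $P$ is nearly constant. The function $\phi=(1-\chi_j)\min(P,K)$ is a Lipschitz function of $\Phi(\rho)$ and $\min(q,N)$ for large $N$, so $\phi\in\cX_q$. Where $\chi_j<1$ and $P<K$, we have $q^2\leq2K/\kappa'(\rho)\leq2K\Lambda_j\rho$. Hence
\[
\|q\nabla\phi\|_2^2\leq C\|q\nabla\chi_j\|_2^2+C\Lambda_j\cD(\rho)\leq C\sigma^2.
\]
Let $\lambda\in[0,K]$ be the mean of $\phi$. Theorem~\ref{thm:poincare} and \eqref{chi} give
\begin{equation}\label{Pconst}
\|\min(P,K)-\lambda\|_2\leq C\sigma.
\end{equation}
For small $\sigma$, the choice of $K$ forces $\lambda\leq3K/4$. Thus $E:=\{P>K\}$ satisfies $|E|\leq C\sigma^2$.

Next we take $v=u_\rho$ in the formula \eqref{defJ} for $J(\rho_*)$. Since $\int\rho=\int\rho_*$, we get
\[
J(\rho)-J_*\leq\int\Gamma,\qquad\Gamma:=\tfrac12\big(\kappa(\rho_*)-\kappa(\rho)\big)q^2-\lambda(\rho_*-\rho).
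\]
Where $\rho_*\leq\rho$, concavity gives $\Gamma\leq(\lambda-P)_+\rho$. On $\{\rho_*>\rho\}\cap E$, we have $\Gamma\leq Cq^2$. On $\{\rho_*>\rho\}\setminus E$, the number $\tau=(\kappa(\rho_*)-\kappa(\rho))/\kappa'(\rho)$ is at most $\rho_*-\rho$ by concavity, and at most $1/a$ by (K1). There $\Gamma\leq(P-\lambda)\tau\leq(P-\lambda)_+/a$. By \eqref{Pconst} and the Sobolev inequality,
\[
\int\Gamma\leq\int|\min(P,K)-\lambda|\Big(\rho+\frac1a\Big)+C\int_Eq^2\leq C\sigma+C\|q\|_{H^1}^2|E|^{1/d}\leq C\sigma^{2/d}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
Assume \textup{(K1)} and $\kappa'(0+)=\infty$, and let $\rho_0$ be any bounded density. Then there is a function $r$ with $r(T)\to0$ as $T\to\infty$ such that
\begin{equation}\label{rate}
\limsup_{\delta\to0}\,\sup_{t\geq T}J_\delta(\mu^\delta_t)\leq J_*+r(T)\qquad(T\geq1).
\end{equation}
If \textup{(K2)} also holds, one can take $r(T)=CT^{-\theta}$, where $C,\theta>0$ depend only on $D,f,\kappa,\rho_0$. In either case,
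\begin{equation}\label{joint}
\lim_{(\delta,t)\to(0,\infty)}\big(\|p_\delta\mu^\delta_t-\rho_*\|_1+\cW_2(\mu^\delta_t,\rho_*)\big)=0.
\end{equation}
Moreover, every limit flow satisfies $J(\rho_T)\leq J_*+r(T)$ and converges to $\rho_*$ in $L^1$.
\end{thm}
\begin{proof}
Fix $T$, take a sequence $\delta\to0$ realizing the upper limit in \eqref{rate}, and extract a limit flow. By \eqref{energy}, $J_\delta(\mu^\delta_t)$ is non-increasing in $t$. By Theorem~\ref{thm:limit}(2), the left-hand side of \eqref{rate} is therefore at most $J(\rho_t)$ for a.e.\ $t<T$. By Proposition~\ref{prop:gap}, it is at most
\[
J_*+C\inf_{j\geq j_0}\big(\ep_j+\Lambda_j/T\big)^{1/d}.
\]
Since $\sum_{j\geq j_0}\ep_j\leq C$, for each $n\geq1$ some $j\in[j_0,j_0+n]$ has $\ep_j\leq C/n$. Thus \eqref{rate} holds with
\[
r(T)=C\inf_{n\geq1}\big(1/n+\Lambda_{j_0+n}/T\big)^{1/d},
\]
which tends to zero. Under (K2), we use Lemma~\ref{lem:hole} and take $j=j_0+\lfloor c\log T\rfloor$ with $c$ small. This gives $r(T)=CT^{-\theta}$.

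If $\delta_n\to0$ and $t_n\to\infty$, then $p_{\delta_n}\mu^{\delta_n}_{t_n}$ is a minimizing sequence by \eqref{rate}. So \eqref{joint} follows from Lemma~\ref{lem:min} and \eqref{heat}. The last assertion follows from Theorem~\ref{thm:limit}(2) and Lemma~\ref{lem:min}.
\end{proof}

\begin{rem}\label{rem:use}
Every concave law is a uniform limit of laws satisfying (K1) and (K2). Indeed, one can approximate it by a concave law that is smooth on $[0,\infty)$ and eventually constant, and then add $\ep(1-e^{-s})^{1/2}$. A uniform change of size $\ep$ in $\kappa$ changes $J$ by $O(\ep)$, uniformly over all designs. Hence the flow of the perturbed law solves the original problem to any prescribed accuracy.
\end{rem}

\begin{rem}
In \cite{OY26}, the sensitivity is smoothed once more with a parameter $\eta$. By \cite[Theorem 4.5]{OY26}, the resulting flow $\mu^{\delta,\eta}_T$ tends to $\mu^\delta_T$ in $\cW_2$ as $\eta\to0$. That theorem applies here, since for fixed $\delta$ only the values of $\kappa$ on a compact subset of $(0,\infty)$ matter. Thus we also have $\limsup_{\delta\to0}\lim_{\eta\to0}J_\delta(\mu^{\delta,\eta}_T)\leq J_*+r(T)$.
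\end{rem}

\section{Examples of non-optimal flows}\label{sec:ex}
We now show that neither the infinite slope nor the concavity can be dropped. In this section, $D$ is a ball centered at the origin, and $f$ and $\rho_0$ are radial. By uniqueness, the filtered flows are radial. Put $F(r)=r^{1-d}\int_0^rf(s)s^{d-1}\,ds$. For every radial $\rho$,
\begin{equation}\label{radial}
\kappa(\rho)\nabla u_\rho=-F(|x|)\frac x{|x|},\qquad J(\rho)=\frac12\int\frac{F^2}{\kappa(\rho)}.
\end{equation}

\subsection{Laws with finite slope at zero density}
\begin{thm}\label{thm:trap}
Assume \textup{(K1)} and $\kappa'(0+)<\infty$. In every dimension $d\geq2$, there are a ball $D$, a smooth positive source $f$, a bounded density $\rho_0$ with $\inf\rho_0>0$, and $c>0$ such that
\[
\liminf_{\delta\to0}J_\delta(\mu^\delta_t)\geq J_*+c\qquad\text{for every }t\geq0.
\]
\end{thm}
\begin{proof}
For radial $\rho$, we have $P[\rho]=V(|x|)h(\rho)$, where $V=F^2/2$ and $h=\kappa'/\kappa^2$. The function $h$ decreases strictly from $h(0)<\infty$ to $0$. On the unit ball, choose $f$ large near the center and near the boundary, and very small on $\{1/4\leq|x|\leq1/2\}$. Then, with $r_0=1/2$, we can choose $\lambda$ such that
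\[
V(r_0)h(0)<\lambda<\min\big(V(1/4),V(1)\big)h(0).
\]
Define $\bar\rho=h^{-1}(\lambda/V)$ where $|x|<r_0$ and $Vh(0)>\lambda$, and $\bar\rho=0$ elsewhere. This function is bounded and non-zero. Replacing $f$ by $R^{-1}f(\cdot/R)$ on the ball of radius $R$ dilates $V$, $r_0$ and $\bar\rho$, so we may assume $\int\bar\rho=1$. We have $P[\bar\rho]=\lambda$ on $\{\bar\rho>0\}$ and $P[\bar\rho]>\lambda$ near $\partial D$. Moving a small fraction of the mass close to $\partial D$ therefore decreases $J$ to first order. Hence $J(\bar\rho)>J_*$.

We show that $\bar\rho$ is nevertheless stable. Let
\[
\Psi(x,s):=\min\bigg(\frac{\big(\lambda-V(\min(|x|,r_0))h(s)\big)_+}{\lambda-V(r_0)h(0)},\,1\bigg).
\]
This function satisfies the assumptions of Lemma~\ref{lem:chain} for some $M$, and it equals $1$ for $|x|\geq r_0$. Its primitive $U(x,s)$ vanishes exactly for $s\leq\bar\rho(x)$, and $(s-M)_+\leq U(x,s)\leq(s-\bar\rho(x))_+$.

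Let $\rho_t$ be a limit flow with radial initial density. As $\ell$ is now bounded below, we may let $b\to0$ in Lemma~\ref{lem:layer}. By (X3), $\ell(\min(\rho,M))\in\cX_q$, with weighted gradient in $L^2((0,T)\times D)$. The same holds for $\kappa(\rho)$, because $(\kappa'/\Phi')^2\leq\kappa'(0+)/a$. By (X1), it also holds for $\psi=\Psi(\cdot,\rho)$. On $\{0<\psi<1\}$, the gradient $\nabla\psi$ is a negative multiple of $\nabla P$, and it vanishes a.e.\ elsewhere. Thus $G[\rho]\cdot q\nabla\psi\leq0$, and Lemma~\ref{lem:chain} gives
\[
\int U(x,\rho_t)\leq\int U(x,\rho_0)\leq\|\rho_0-\bar\rho\|_1\qquad\text{for all }t.
\]

If densities $\rho_n$ satisfy $\int U(x,\rho_n)\to0$, then $(\rho_n-\bar\rho)_+\to0$ in measure, and in $L^1$ since $U\geq(s-M)_+$. As the masses are equal, $\rho_n\to\bar\rho$ in $L^1$, and $J(\rho_n)\to J(\bar\rho)$. Consequently, for $\rho_0=(1-\tau)\bar\rho+\tau/|D|$ with $\tau>0$ small, all limit flows satisfy $J(\rho_t)\geq\frac12(J(\bar\rho)+J_*)$ for all $t$. Theorem~\ref{thm:limit}(2) completes the proof.
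\end{proof}

\subsection{Penalized laws}
\begin{thm}\label{thm:nonconcave}
Let $\kappa$ be any law that is not concave. In every dimension $d\geq2$, there are a ball $D$, a smooth positive source $f$ and $c>0$ such that the flows starting from the uniform density satisfy
\[
J_\delta(\mu^\delta_t)\geq J_*+c\qquad\text{for all }\delta>0,\ t\geq0.
\]
\end{thm}
\begin{proof}
Let $\hat\kappa$ be the concave envelope of $\kappa$. Choose $\bar s>0$ with $\kappa(\bar s)<k:=\hat\kappa(\bar s)$, and then $s'>\bar s$ with $\kappa(s')<k$. Let $|D|=1/\bar s$ and $f=\Delta\sqrt{|x|^2+\ep^2}$, so that $F(r)=r/\sqrt{r^2+\ep^2}$.

For any density $\rho$, the mean of $\kappa(\rho)$ is at most $k$ by Jensen's inequality, and $|\{\rho\leq s'\}|\geq(1-\bar s/s')|D|$. The identity
\[
\frac1\kappa=\frac2k-\frac\kappa{k^2}+\frac{(\kappa-k)^2}{k^2\kappa}
\]
then gives $\int1/\kappa(\rho)\geq|D|/k+4c$, with $c>0$ independent of $\rho$ and $\ep$. Since $F\to1$ boundedly as $\ep\to0$, we can fix $\ep$ so that \eqref{radial} gives $J(\rho)\geq|D|/(2k)+c$ for all radial densities. This includes $\rho=p_\delta\mu^\delta_t$.

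It remains to show that $J_*\leq|D|/(2k)$. We use the classical lamination parallel to the flux (see \cite{All02}). Choose $s_1,s_2\geq0$ and $\vartheta\in[0,1]$ such that $\vartheta s_1+(1-\vartheta)s_2=\bar s$ and $\bar k:=\vartheta\kappa(s_1)+(1-\vartheta)\kappa(s_2)$ is close to $k$. Let $\rho_n$ depend only on $x/|x|$ and take the values $s_1,s_2$ in the proportions $\vartheta,1-\vartheta$ on finer and finer sectors, so that $\kappa(\rho_n)\rightharpoonup\bar k$ in $L^2$. If $\bar u\in H^1_0$ solves $-\bar k\Delta\bar u=f$, then $\bar u$ is radial and
\[
-\dv(\kappa(\rho_n)\nabla\bar u)=f\kappa(\rho_n)/\bar k\to f\quad\text{in }H^{-1}.
\]
Hence $u_{\rho_n}\to\bar u$ in $H^1_0$, and $J(\rho_n)\to\int F^2/(2\bar k)\leq|D|/(2\bar k)$. Letting $\bar k\to k$ completes the proof.
\end{proof}

\end{document}
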